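\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{Voids and Neighbors: The Sharp Threshold for\\ Exact Path Distances on Nearest Neighbor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nearest neighbors are needed to preserve all power-weighted shortest path distances, with power $p>1$, among $n$ random points on a closed manifold of dimension $d\ge2$. The answer is $(c_{p,d}+o(1))\log n$, where $c_{p,d}$ solves a variational problem and depends neither on the sampling density nor on the manifold. With $\beta\log n$ neighbors and $\beta>c_{p,d}$, the failure probability is $n^{1-\beta/c_{p,d}+o(1)}$. An isoperimetric inequality gives $c_{p,d}$ in closed form when $2\le p\le d-1$, and for every $p>1$ when $d$ is large. For fixed $p$ we obtain $c_{p,d}\sim2^{d/p-1}$ as $d\to\infty$. This is exponentially smaller than the sufficient constant of Little, McKenzie and Murphy, which for $p=2$ has order $2^d$. If boundaries and convex corners are allowed, $18\cdot2^{d/p}\log n$ neighbors suffice with probability at least $1-1/n$ for large $n$.
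\end{abstract}

\section{Introduction}

Distances that are learned from a point cloud can reflect both its shape and its density. A simple way to build one is to raise Euclidean lengths to a power and take shortest paths. The resulting metrics, also called Fermat distances, have a continuum limit \cite{HDH,GJS} and are used in clustering, classification and topological data analysis \cite{MD,GLMM,TZ,FBMG}. They are defined on the complete graph but are usually computed on a nearest neighbor graph. This article identifies the number of neighbors at which that substitution becomes exact.

\subsection{Power-Weighted Path Distances and Spanners}

Throughout, $1<p<\infty$ and the integer $d\ge2$ are fixed.

\begin{defn}
A \emph{chain} in a set $S$ is a finite sequence $u_0,\dots,u_m$ of points of $S$, and its \emph{cost} is $\sum_i\|u_i-u_{i-1}\|^p$. For a finite set $\X\subset\R^D$, the \emph{power-weighted shortest path distance (PWSPD)} $\ell_p(x,y)$ is the $p$th root of the least cost of a chain in $\X$ from $x$ to $y$.
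\end{defn}

The $k$NN graph $\G^{p,k}_\X$ joins two points when at least one is among the $k$ nearest neighbors of the other, with ties broken by any fixed rule. It is a \emph{$1$-spanner} if restricting chains to its edges changes no value of $\ell_p$. We use the following data model.

\begin{assumption}\label{ass}
The set $\M\subset\R^D$ is compact and connected. For each $\xi\in\M$ there are a compact convex set $K_\xi\subset\R^d$, which contains $0$ and has nonempty interior, and a $C^1$ embedding $\Psi_\xi$ of an open neighborhood of $K_\xi$ into $\R^D$, such that $\Psi_\xi(0)=\xi$ and $\Psi_\xi(K_\xi)$ is a neighborhood of $\xi$ in $\M$. The data $\X$ are $n$ independent samples from a law $\nu$ with a continuous positive density $f$ with respect to volume on $\M$.
\end{assumption}

This covers compact connected $C^1$ submanifolds, with or without boundary and corners, and all convex bodies. We call $\M$ \emph{closed} if $0$ is interior to every $K_\xi$. After a linear change of variables, the derivative of $\Psi_\xi$ at $0$ is an isometry. If $f_\xi$ is the density on $K_\xi$ of the pullback of $\nu$, then
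\begin{equation}\label{eq:chart}
\frac{\|\Psi_\xi(u)-\Psi_\xi(v)\|}{\|u-v\|}\to1\quad\text{and}\quad f_\xi(u)\to f(\xi)\qquad\text{as }u,v\to0,\ u\ne v.
\end{equation}

The best previous guarantee that we know is due to Little, McKenzie and Murphy \cite[Theorem 3.9]{LMM}. Suppose that $\M$ has positive reach and that its small balls have volume within a factor $\kappa_0\ge1$ of the Euclidean value. They prove that, for large $n$, the graph $\G^{p,k}_\X$ is a $1$-spanner with probability at least $1-1/n$ provided
\begin{equation}\label{eq:LMM}
k\ge4\kappa_0^2\,\frac{f_{\max}}{f_{\min}}\left[\frac{4}{4^{1-1/p}-1}\right]^{d/2}\log n.
\end{equation}

\subsection{Summary of Contributions}

First, we replace the sufficient condition \eqref{eq:LMM} by a sharp threshold (Theorem \ref{thm:main}). On a closed manifold, the least $k$ that gives a $1$-spanner is $(c_{p,d}+o(1))\log n$ in probability. We also find the exponent of the failure probability above the threshold, which shows that the optimal constant for the guarantee $1-1/n$ is $2c_{p,d}$. Neither $\kappa_0$ nor $f_{\max}/f_{\min}$ plays any role.

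Second, we evaluate the constant (Theorem \ref{thm:value}). For all $p$ and $d$,
\[2^{d/p-1}-\tfrac34\le c_{p,d}\le2^{d/p}+\tfrac12.\]
When $2\le p\le d-1$, or when $1<p<2$ and $d$ is large, $c_{p,d}=1/(2\log z)$ for the positive root $z$ of an explicit quadratic. For example, with $p=2$ on a closed $3$-manifold, the constant in \eqref{eq:LMM} is at least $32$, whereas the optimal constant is $2.217\ldots$.

Third, we show that boundaries and corners cost at most an absolute factor in the upper bound. For every $\M$ and $f$ in Assumption \ref{ass}, the right side of \eqref{eq:LMM} can be replaced by $18\cdot2^{d/p}\log n$.

All probabilistic statements let $n\to\infty$ with $p,d,\M,f$ fixed.

\subsection{Notation}

Table \ref{tab:notation} lists the recurring symbols. Logarithms are natural.

\begin{table}[htbp]
\centering\small
\begin{tabular}{c|l}
\toprule
\textsc{Notation}&\textsc{Definition}\\
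\midrule
$B(x,r)$, $B[x,r]$&open and closed Euclidean balls\\
$|A|$&Lebesgue measure of $A\subset\R^d$\\
$e_1$&first coordinate vector of $\R^d$\\
$B_0$, $B_1$&the balls $B(0,1)$ and $B(e_1,1)$ in $\R^d$\\
$\D$&$\{u\in\R^d:\|u\|^p+\|u-e_1\|^p<1\}$\\
$W_\tau$&$B(0,\tau^{1/p})\cup B(e_1,(1-\tau)^{1/p})$, for $0\le\tau\le1$\\
$w_{s,t}$&the weight $\exp(s\one_{B_0}+t\one_{B_1})$\\
$\Phi$, $I$, $c_{p,d}$&see Definition \ref{def:rate}\\
\bottomrule
\end{tabular}
\caption{Recurring symbols.}\label{tab:notation}
\end{table}

\section{Local Analysis: Voids and Rates}\label{sec:local}

An edge that is used by a shortest path, but is missing from the $k$NN graph, has two competing features. Many points lie near each endpoint, yet no chain through these points is cheaper than the edge. In this section we rescale the edge to $\{0,e_1\}$ and express the competition as a deterministic problem.

\subsection{Admissible Sets}

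\begin{defn}
A closed set $S\subset\R^d$ containing $0$ and $e_1$ is \emph{admissible} if every chain in $S$ from $0$ to $e_1$ has cost at least $1$. A \emph{potential} on $S$ is a function $\varphi:S\to[0,1]$ with
\[\varphi(0)=0,\qquad\varphi(e_1)=1,\qquad|\varphi(u)-\varphi(v)|\le\|u-v\|^p\quad(u,v\in S).\]
\end{defn}

A closed set with a potential is admissible, by telescoping. Conversely, an admissible set has a potential: take the infimum of the costs of chains from $0$ to $u$, truncated at $1$. Every admissible set is disjoint from $\D$. The basic examples are
\[S_\tau=(\R^d\setminus W_\tau)\cup\{0,e_1\},\]
with the potential that equals $\tau$ away from $0$ and $e_1$.

A \emph{domain} is a closed convex set $K\subset\R^d$ with nonempty interior that contains $0$ and $e_1$. Domains will arise as magnified pieces of $\M$. The \emph{void} of a set $S\subset K$ is $V=K\setminus S$.

\begin{defn}\label{def:rate}
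For a domain $K$ and a Borel set $S\subset K$ with void $V$, let
\[\Phi_{K,S}(s,t)=\int_K(w_{s,t}\one_S-1)=\int_K(w_{s,t}-1)-\int_Vw_{s,t}\qquad(s,t\ge0).\]
The \emph{rate} of $S$ is $I_K(S)=\sup\{s+t:s,t\ge0,\ \Phi_{K,S}(s,t)\le0\}$. Set
\[I_K=\inf\{I_K(S):S\subset K\text{ admissible}\},\qquad c_{p,d}=1/I_{\R^d}.\]
\end{defn}

If $|V|=\infty$, then $\Phi_{K,S}\equiv-\infty$ and the rate is infinite. Otherwise $\Phi_{K,S}$ is smooth, convex and nondecreasing in each variable, and $\Phi_{K,S}(0,0)=-|V|$. The set $S_{1/2}$ meets both $B_0$ and $B_1$ in positive measure, so its rate is finite and $c_{p,d}>0$.

Since $p>1$, travel inside $S$ is free, and a potential can change only across the void. For a polygonal path $\gamma$, let $\gap(\gamma)$ be the length that it spends outside $S$. The next lemma is proved in Appendix \ref{app:local}.

\begin{lem}\label{lem:gap}
Let $\varphi$ be a potential on an admissible set $S$.
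\begin{enumerate}[(i)]
\item If $\gamma$ is a polygonal path between $u,v\in S$, then $|\varphi(u)-\varphi(v)|\le\gap(\gamma)^p$.
\item If $|\R^d\setminus S|<\infty$, then $\varphi(u)$ has a limit $\tau$ as $\|u\|\to\infty$ in $S$, and
\[|\R^d\setminus S|\ge\max\{\tau,1-\tau\}^{d/p}\,|B_0|.\]
\end{enumerate}
\end{lem}

\subsection{Lower Bounds on the Rate}

For general domains we use McCann's displacement convexity theorem \cite{McCann}. It states that any two compactly supported probability densities $\rho_0,\rho_1$ on $\R^d$ have a coupling $(Z_0,Z_1)$ such that $(1-t)Z_0+tZ_1$ has a density $\rho_t$ for every $t\in[0,1]$, and $t\mapsto\int\rho_t^r$ is convex for every $r>1$. Letting $r\to\infty$ gives
\begin{equation}\label{eq:McCann}
\|\rho_t\|_\infty\le\max\{\|\rho_0\|_\infty,\|\rho_1\|_\infty\}.
\end{equation}

\begin{prop}\label{prop:rate}
We have $c_{p,d}\le2^{d/p}+\frac12$, and $1/I_K\le8.95\cdot2^{d/p}$ for every domain $K$.
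\end{prop}

\begin{proof}
Let $S\subset K$ be admissible, with potential $\varphi$. We may assume that its void $V$ has finite measure. By symmetry, suppose $m:=|K\cap B_0|\le|K\cap B_1|$, and put $v=|V|/m$. Since $\Phi_{K,S}(s,0)\le(e^s-1)m-|V|$,
\begin{equation}\label{eq:ratev}
I_K(S)\ge\log(1+v)\ge\frac{2v}{2+v}.
\end{equation}
For $K=\R^d$, Lemma \ref{lem:gap}(ii) gives $v\ge2^{-d/p}$, which proves the first claim.

For general $K$, let $Z_i$ be uniform on $K\cap B_i$, coupled as in \eqref{eq:McCann}. Choose $\alpha,\delta>0$ with $2\alpha^p+\delta^p=1$. The path $0,Z_0,Z_1,e_1$ lies in $K$. By Lemma \ref{lem:gap}(i), applied to its three segments, at least one of the following events occurs:
\begin{align*}
E_0&=\{Z_0\in V\text{ or }\gap[0,Z_0]\ge\alpha\},\\
E_1&=\{Z_1\in V\text{ or }\gap[e_1,Z_1]\ge\alpha\},\\
E_2&=\{\gap[Z_0,Z_1]\ge\delta\}.
\end{align*}
Condition on the direction of $Z_0$. Then $\|Z_0\|$ has density $ds^{d-1}/\rho^d$ on $[0,\rho]$ for some $\rho\le1$. If this radial segment has gap at least $\alpha$, the conditional probability of $Z_0\in V$ is at least $\alpha^d$. If not, $E_0$ coincides with $\{Z_0\in V\}$. Hence $\Prob[E_0]\le\alpha^{-d}\Prob[Z_0\in V]\le\alpha^{-d}v$, and the same bound holds for $E_1$.

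As $\|Z_0-Z_1\|\le3$, \eqref{eq:McCann} gives $\Ex\gap[Z_0,Z_1]\le3v$. So $\Prob[E_2]\le3v/\delta$, and
\[1\le v\,(2\alpha^{-d}+3/\delta).\]
Take $\delta^p=1/(1+d/p)$. Then $\alpha^{-d}=2^{d/p}(1+p/d)^{d/p}\le e\,2^{d/p}$ and $1/\delta\le(1+d)^{1/p}\le2^{d/p}$. Thus $v>0$ and $1/v\le(2e+3)2^{d/p}$. Now use \eqref{eq:ratev} and $2e+\frac72<8.95$.
\end{proof}

\section{Global Analysis: The Spanner Threshold}\label{sec:spanner}

Groisman, Jonckheere and Sapienza \cite{GJS} showed that $O(\log n)$ neighbors suffice to compute PWSPDs. Chu, Miller and Sheehy \cite{CMS} obtained $O(2^d\log n)$ for $p\ge2$, and \eqref{eq:LMM} refines both results. These arguments look for a shortcut with two hops, that is, for a sample point in a rescaled copy of $\D$. The same region appears in the work of Howard and Newman \cite{HN}. A matching lower bound has to exclude shortcuts with any number of hops, and admissible sets account for all of them.

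For the weaker property of connectivity, Balister, Bollob\'as, Sarkar and Walters \cite{BBSW1,BBSW2} proved that a critical constant exists for Poisson points in a square. We borrow their general plan: find the exponential cost of the cheapest local obstruction, then try to realize it in many disjoint cells. The obstruction here is different, and in Section \ref{sec:value} we identify it exactly for a wide range of $p$ and $d$.

\subsection{Critical Edges}

Following \cite{CMS,LMM}, call an edge $\{x,y\}$ \emph{critical} if $\ell_p(x,y)=\|x-y\|$. Every edge of a cheapest chain is critical, so a graph that contains all critical edges is a $1$-spanner. Let $I_\M=I_{\R^d}$ if $\M$ is closed. Otherwise let $I_\M=\inf_KI_K$, the infimum being over all domains.

We use the Fell topology on the closed subsets of $\R^d$ \cite[Section 12.2]{SW}. It is compact and metrizable, and the sets that miss a given compact set form an open family. Moreover, $F_j\to F$ if and only if every point of $F$ is a limit of points $u_j\in F_j$ and every subsequential limit of such points belongs to $F$.

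\begin{prop}\label{prop:edge}
Let $0<J<I_\M$. There are $r_0>0$ and $k_0$ with the following property. Let $x,y\in\M$ with $0<r=\|x-y\|\le r_0$, let $k\ge k_0$, and let $\mathcal Y$ be an i.i.d.\ sample from $\nu$ of any fixed size. The probability that $\{x,y\}$ is critical in $\mathcal Y\cup\{x,y\}$, and that each of $B[x,r]$ and $B[y,r]$ contains at least $k$ points of $\mathcal Y$, is at most $e^{-Jk}$.
\end{prop}

\begin{proof}
If not, there are $x_j,y_j,k_j,\mathcal Y_j$, with $r_j=\|x_j-y_j\|\to0$ and $k_j\to\infty$, for which the probability exceeds $e^{-Jk_j}$. Fix $J'\in(J,I_\M)$. We pass to subsequences freely, and assume $x_j\to\xi$.

\emph{Step 1: magnification.} Let $T_j$ be a similarity of $\R^d$ that takes $0,e_1$ to $\Psi_\xi^{-1}(x_j),\Psi_\xi^{-1}(y_j)$. Its ratio $\rho_j$ satisfies $\rho_j/r_j\to1$. Put $K_j=T_j^{-1}K_\xi$ and $\Theta_j=\Psi_\xi\circ T_j:K_j\to\M$. A fixed ball in $K_\xi$, shrunk toward $T_j(0)$ by the factor $\rho_j$, stays in $K_\xi$. So each $K_j$ contains a ball of fixed radius at bounded distance from $0$, and we may assume that $K_j$ converges to a domain $K$. By convexity, $\one_{K_j}\to\one_K$ off $\partial K$. If $\M$ is closed then $K=\R^d$, so in all cases $I_K>J'$.

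By \eqref{eq:chart}, uniformly on bounded sets, $\Theta_j$ multiplies distances by $(1+o(1))\rho_j$, and the pullback of $\nu$ has density $(1+o(1))f(\xi)\rho_j^d$ on $K_j$. For large $j$, the parts of $\M$ in $B[x_j,r_j]$ and $B[y_j,r_j]$ lie in $\Theta_j(K_j\cap B(0,3))$.

\emph{Step 2: finitely many voids.} Let $S\subset K$ be admissible. Its void has positive measure, by the proof of Proposition \ref{prop:rate}, so $\Phi_{K,S}(0,0)<0$. Since $I_K(S)>J'$, convexity gives $s,t\ge0$ with $s+t=J'$ and $\Phi_{K,S}(s,t)<0$. (This is immediate if $\Phi_{K,S}\equiv-\infty$.) By inner regularity there is a compact set $C\subset K\setminus S$ with
\begin{equation}\label{eq:C}
\int_K(w_{s,t}-1)-\int_Cw_{s,t}<0.
\end{equation}
The admissible subsets of $K$ form a closed, hence compact, family, because a chain in a limit set is a limit of chains. So there are finitely many triples $(C_i,s_i,t_i)$, $1\le i\le N$, satisfying \eqref{eq:C} and $s_i+t_i=J'$, such that every admissible subset of $K$ misses some $C_i$.

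We claim that, for large $j$, every finite set $Z\subset\M$ in which $\{x_j,y_j\}$ is critical misses one of the sets $O_{ij}=\Theta_j(C_i\cap K_j)$. Suppose that there are counterexamples $Z_j$ for infinitely many $j$. A subsequential limit $F\subset K$ of $\Theta_j^{-1}(Z_j)$ contains $0$ and $e_1$ and meets every $C_i$. Any chain in $F$ from $0$ to $e_1$ is a limit of chains in $\Theta_j^{-1}(Z_j)$ with the same endpoints. Their images cost at least $r_j^p$, so the limiting chain costs at least $1$. Thus $F$ is admissible, which is a contradiction.

\emph{Step 3: an exponential moment.} Fix $i$, and define on $\M$
\[h_j=\exp\big(s_i\one_{B[x_j,r_j]}+t_i\one_{B[y_j,r_j]}\big)\,\one_{\M\setminus O_{ij}}.\]
By dominated convergence, $\rho_j^{-d}\int(h_j-1)\,d\nu$ tends to $f(\xi)$ times the left side of \eqref{eq:C}. For large $j$ we therefore have $\int h_j\,d\nu\le1$, and so $\Ex\prod_{u\in\mathcal Y_j}h_j(u)\le1$. If $\mathcal Y_j$ misses $O_{ij}$ and has at least $k_j$ points in each ball, this product is at least $e^{J'k_j}$. Markov's inequality and Step 2 now bound the probability in the statement by $Ne^{-J'k_j}$. This is less than $e^{-Jk_j}$ for large $j$, a contradiction.
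\end{proof}

Two further lemmas are proved in Appendix \ref{app:spanner}. The first is a standard covering estimate. The second makes an almost optimal void bounded and stable under small distortions.

\begin{lem}\label{lem:long}
Let $h=(\log^2n/n)^{1/d}$. There are constants $C,c>0$ such that $\nu(B[x,r])\le Cr^d$ for all $x\in\M$ and $r>0$, and such that, for large $n$, all critical edges of $\X$ have length at most $Ch$ with probability at least $1-e^{-c\log^2n}$.
\end{lem}

\begin{lem}\label{lem:robust}
Let $J>I_{\R^d}$. There are $\delta\in(0,1)$, $R\ge2$ and a Borel set $S'\supset\R^d\setminus B(0,R)$, at distance at least $\delta$ from $\{0,e_1\}$, with the following properties. Its rate satisfies $I_{\R^d}(S')\le J$, and every chain $0,u_1,\dots,u_m,e_1$ with $m\ge1$ and all $u_i\in S'$ costs at least $1+\delta$.
\end{lem}

\subsection{The Threshold and the Failure Probability}

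\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, let $F_{n,k}$ be the probability that $\G^{p,k}_\X$ is not a $1$-spanner.
\begin{enumerate}[(i)]
\item Suppose $k/\log n\to\beta\in(0,\infty)$. If $\beta<c_{p,d}$, then $F_{n,k}\to1$. If $\beta\ge c_{p,d}$, then $F_{n,k}\ge n^{1-\beta/c_{p,d}-o(1)}$.
\item If $\M$ is closed and $k/\log n\to\beta\in[c_{p,d},\infty)$, then
\[F_{n,k}=n^{1-\beta/c_{p,d}+o(1)}.\]
In particular, the least $k$ giving a $1$-spanner, divided by $\log n$, tends to $c_{p,d}$ in probability.
\item Whether or not $\M$ is closed, $F_{n,k}\le1/n$ for all large $n$ and all $k\ge18\cdot2^{d/p}\log n$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} Let $k/\log n\to\beta$ and $0<J<I_\M$. If $\G^{p,k}_\X$ is not a $1$-spanner, it omits a critical edge $\{x,y\}$. Each of the closed balls of radius $\|x-y\|$ about $x$ and $y$ then contains at least $k$ sample points other than $x,y$. Condition on the positions of a pair, and apply Proposition \ref{prop:edge} to the other $n-2$ points. With Lemma \ref{lem:long}, a union bound gives
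\[F_{n,k}\le e^{-c\log^2n}+O(n^2h^d)\,e^{-Jk}\le n^{1-\beta J+o(1)}.\]
Letting $J\uparrow I_\M$ proves the upper bound in (ii). For $\beta=18\cdot2^{d/p}$, Proposition \ref{prop:rate} gives $\beta I_\M>2$. Since $F_{n,k}$ is nonincreasing in $k$, this proves (iii). It remains to prove (i).

\emph{Choice of intensities.} Fix $J>I_{\R^d}$, and take $S',\delta,R$ from Lemma \ref{lem:robust}. Let
\[P_0=\R^d\setminus S',\quad P_1=(S'\cap B_0)\setminus B_1,\quad P_2=(S'\cap B_1)\setminus B_0,\quad P_3=S'\cap B_0\cap B_1,\]
and $A_i=|P_i|$. With $(w_1,w_2,w_3)=(e^s,e^t,e^{s+t})$, the function $\Phi=\Phi_{\R^d,S'}$ equals $\sum_{i=1}^3A_i(w_i-1)-A_0$. Let $(s,t)$ maximize $s+t$ on the compact set $\{s,t\ge0:\Phi\le0\}$. Every maximizer satisfies $\Phi=0$. The derivatives
\[m_1=\partial_s\Phi=A_1w_1+A_3w_3,\qquad m_2=\partial_t\Phi=A_2w_2+A_3w_3\]
are positive, since otherwise the rate would be infinite. Put $m=\min\{m_1,m_2\}$. If $m_1>m_2$ then $s=0$, since otherwise a small move in the direction $(-1,1)$ would give a maximizer with $\Phi<0$. Likewise $m_2>m_1$ forces $t=0$. Therefore
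\begin{equation}\label{eq:entropy}
A_0+\sum_{i=1}^3A_i(w_i\log w_i-w_i+1)=sm_1+tm_2-\Phi(s,t)=(s+t)m\le Jm.
\end{equation}

\emph{The cells.} Choose a point $\xi$ and a chart with $0$ interior to $K_\xi$; these exist by recentering any chart. Put $\lambda=k/m$, and define $\rho$ by $nf(\xi)\rho^d=\lambda$. By \eqref{eq:chart}, there is $\eta=\eta_n\to0$ with $\eta\ge1/\log n$ such that $\Psi_\xi$ is $(1+\eta)$-bi-Lipschitz on $B(0,1/\log n)$. This ball contains $n^{1-o(1)}$ disjoint balls $B(b_j,(R+3)\rho)$. Let $\Theta_j(u)=\Psi_\xi(b_j+\rho u)$.

For $i=1,2,3$, obtain $P_i'$ from $P_i$ by deleting the points whose distance to $0$ or to $e_1$ lies in $[1-6\eta,1)$. Then $|P_i'|\to A_i$. Let $E_j$ be the event that
\begin{itemize}
\item $\Theta_j(P_0)$ contains exactly two sample points, $x\in\Theta_j(B(0,\eta))$ and $y\in\Theta_j(B(e_1,\eta))$;
\item $\Theta_j(P_i')$ contains exactly $\lceil\lambda A_iw_i\rceil$ sample points, for $i=1,2,3$.
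\end{itemize}

\emph{Each $E_j$ forces failure.} On $E_j$, the set $\Theta_j(P_1'\cup P_3')$ contains at least $\lambda m_1\ge k$ points. Their distances to $x$ are at most
\[(1+\eta)(1-5\eta)\rho<\frac{1-2\eta}{1+\eta}\,\rho\le\|x-y\|.\]
The same argument applies at $y$, so $\{x,y\}$ is not an edge of $\G^{p,k}_\X$.

The cost of this edge is $(1+o(1))\rho^p$. Consider any other chain in $\X$ from $x$ to $y$ without repeated points. If it has a hop longer than $2\rho$, it costs more than the edge, so suppose that it has none. If it stays in $\Theta_j(B(0,R))$, its intermediate points pull back to $S'$. If it leaves, keep only the part up to its first point outside $\Theta_j(B(0,R))$ and the part from its last such point. By \eqref{eq:chart}, these two points pull back to $B(0,R+3)\setminus B(0,R)$. Since $d\ge2$ and $p>1$, their pullbacks can be joined in $\R^d\setminus B(0,R)\subset S'$ at arbitrarily small cost.

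In either case, moving the endpoints to $0$ and $e_1$ changes the first and last hops by a factor $1+O(\eta/\delta)$. By Lemma \ref{lem:robust}, the original chain costs at least $(1-o(1))(1+\delta)\rho^p$, uniformly over chains. For large $n$ this exceeds $\|x-y\|^p$, so $\G^{p,k}_\X$ is not a $1$-spanner.

\emph{Some $E_j$ occurs.} Take boundedly many disjoint regions with expected counts $\mu_i=O(\log n)$, and prescribe counts $n_i=O(\log n)$ with sum $N$. The probability of these counts is
\[\frac{n!}{(n-N)!\,n^N}\Big(1-\frac1n\sum_i\mu_i\Big)^{n-N}\prod_i\frac{\mu_i^{n_i}}{n_i!}=(1+o(1))\prod_ie^{-\mu_i}\frac{\mu_i^{n_i}}{n_i!}.\]
It follows that $\Prob[E_j\cap E_l]=(1+o(1))\Prob[E_j]\Prob[E_l]$, uniformly in $j\ne l$. The expected count of a region $\Theta_j(P)$ in a cell is $(1+o(1))\lambda|P|$. The two balls of radius $\eta$ contribute a factor $n^{-o(1)}$ to $\Prob[E_j]$. For the other regions, Stirling's formula and \eqref{eq:entropy} give
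\[\Prob[E_j]\ge\exp(-\lambda Jm-o(\log n))=n^{-\beta J-o(1)}.\]
Thus $Z=\sum_j\one_{E_j}$ has $\Ex Z\ge n^{1-\beta J-o(1)}$, and
\[F_{n,k}\ge\Prob[Z>0]\ge\frac{(\Ex Z)^2}{\Ex Z^2}\ge\frac1{1+o(1)+1/\Ex Z}.\]
If $\beta<c_{p,d}$, choose $J$ with $\beta J<1$. Otherwise let $J\downarrow1/c_{p,d}$.
\end{proof}

To compare with \eqref{eq:LMM}, write its constant as
\[4\kappa_0^2\,\frac{f_{\max}}{f_{\min}}\cdot2^{d/p}\cdot\big(1-4^{1/p-1}\big)^{-d/2}.\]
The last factor exceeds $(4/3)^{d/2}$ and diverges as $p\downarrow1$. On a closed manifold, the guarantee $1-1/n$ holds for every $\beta>2c_{p,d}$ and fails for every $\beta<2c_{p,d}$, and $2c_{p,d}<3\cdot2^{d/p}$. If $\M$ has a boundary, then $\kappa_0\ge2$, so the displayed constant exceeds $21\cdot2^{d/p}$. Theorem \ref{thm:main} therefore gives a smaller constant in both cases, for every $p>1$ and $d\ge2$, even when $f$ is uniform.

\section{The Optimal Void}\label{sec:value}

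We now evaluate $c_{p,d}$. The candidate void is $W_{1/2}$, the union of two balls of radius $2^{-1/p}$. Let $z=z_{p,d}>1$ be the positive root of
\begin{equation}\label{eq:z}
\big|(B_0\cap B_1)\setminus W_{1/2}\big|\,z^2+2\,\big|B_0\setminus(B_1\cup W_{1/2})\big|\,z=|B_0\cup B_1|.
\end{equation}
The condition $\Phi_{\R^d,S_{1/2}}(s,t)\le0$ is obtained from \eqref{eq:z} by replacing $z^2$ with $e^{s+t}$, $2z$ with $e^s+e^t$, and equality with $\le$. Since $e^s+e^t\ge2e^{(s+t)/2}$, the rate of $S_{1/2}$ is $2\log z$. Writing $w=w_{\log z,\log z}$, we have
\begin{equation}\label{eq:candidate}
c_{p,d}\ge\frac1{2\log z},\qquad\int_{\R^d}(w-1)=\int_{W_{1/2}}w.
\end{equation}

\subsection{An Isoperimetric Inequality}

The following proposition shows that filling part of the two balls forces a much larger void outside them.

\begin{prop}\label{prop:iso}
Let $S$ be admissible, with void $V=\R^d\setminus S$ of finite measure. Let $\tau$ be the limit at infinity of a potential $\varphi$ on $S$.
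\begin{enumerate}[(i)]
\item If $p\ge2$, then $|V\setminus W_\tau|\ge d\,|W_\tau\setminus V|$.
\item If $1<p<2$ and $\frac13\le\tau\le\frac23$, then $|V\setminus W_\tau|\ge\sigma_p\,d^{1-1/p}\,|W_\tau\setminus V|$, where $\sigma_p>0$ depends only on $p$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $a=\tau^{1/p}$ and $b=(1-\tau)^{1/p}$, and let $H$ be the half-space $\{u:\|u\|^2-\|u-e_1\|^2\le a^2-b^2\}$. With $\kappa$ denoting the claimed factor, we show that
\begin{equation}\label{eq:half}
|(V\setminus W_\tau)\cap H|\ge\kappa\,|S\cap B(0,a)|.
\end{equation}
The symmetry $u\mapsto e_1-u$, $\varphi\mapsto1-\varphi$ then gives the same bound for $B(e_1,b)$ and the opposite half-space, and the sum of the two bounds is the proposition. We may assume $a>0$.

\emph{Escape routes.} Let $\Omega$ be the set of unit vectors $\omega\ne\pm e_1$ such that $s\omega\in S$ for some $s\in(0,a]$. For $\omega\in\Omega$, the convex function $s\mapsto s^p+\|s\omega-e_1\|^p$ equals $1$ at $0$ and is at least $1$ somewhere in $(0,a]$. It is therefore at least $1$ at $a$, that is,
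\begin{equation}\label{eq:outside}
\|a\omega-e_1\|\ge b.
\end{equation}
So $a\omega\in H\setminus W_\tau$. Write $\omega=\cos\theta\,e_1+\sin\theta\,\omega^\perp$, where $0<\theta<\pi$ and $\omega^\perp$ is a unit vector orthogonal to $e_1$. For $s>0$, define
\[\gamma_\omega(s)=\begin{cases}a\omega+s\omega^\perp,&\theta<\pi/2,\\(a+s)\omega,&\theta\ge\pi/2,\end{cases}\qquad\sigma(\omega)=\begin{cases}\sin\theta,&\theta<\pi/2,\\1,&\theta\ge\pi/2.\end{cases}\]
Along these half-lines, the distances to $0$ and to $e_1$ increase, and the first coordinate does not. Hence they stay in $H\setminus W_\tau$. They are pairwise disjoint. In cylindrical and polar coordinates respectively, the Jacobian of $(\omega,s)\mapsto\gamma_\omega(s)$ is $a\sigma(a+s/\sigma)^{d-2}$ in the first case and $(a+s)^{d-1}$ in the second. Both are at least $a^{d-1}\sigma+(d-2)a^{d-2}s$, which is nondecreasing in $s$. With $g=g(\omega)=\gap(\gamma_\omega)$, we obtain
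\begin{equation}\label{eq:loss}
|(V\setminus W_\tau)\cap H|\ge\int_\Omega\Big(a^{d-1}\sigma g+\frac{d-2}2a^{d-2}g^2\Big)\,d\omega.
\end{equation}
In particular, $g$ is finite for almost every $\omega\in\Omega$.

\emph{The gap on one route.} Let $r_2$ be the largest $s\le a$ with $s\omega\in S$, and let $r_1=\gap[0,r_2\omega]$. The set $\{s\in[0,a]:s\omega\in S\}$ lies in $[0,r_2]$ and has measure $r_2-r_1$. Hence
\begin{equation}\label{eq:gain}
|S\cap B(0,a)|\le\int_\Omega\Gamma(\omega)\,d\omega,\qquad\Gamma(\omega):=\int_{r_1}^{r_2}s^{d-1}\,ds.
\end{equation}
If $g<\infty$, then $\gamma_\omega$ contains points of $S$ tending to infinity. Apply Lemma \ref{lem:gap}(i) from $0$ to $r_2\omega$, and again from $r_2\omega$ through $a\omega$ to these points. This gives $a^p=\tau\le r_1^p+(a-r_2+g)^p$. By Minkowski's inequality, $a\le(r_1^p+g^p)^{1/p}+a-r_2$, so
\begin{equation}\label{eq:route}
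r_2\le(r_1^p+g^p)^{1/p}.
\end{equation}

\emph{The case $p\ge2$.} Let $h=(r_2^2-r_1^2)^{1/2}$. The $2$-norm dominates the $p$-norm, so \eqref{eq:route} gives $g\ge h$. We also have $h\le a\sigma$. This is clear when $\theta\ge\pi/2$. When $\theta<\pi/2$, note that $\D$ contains the open ball with diameter $[0,e_1]$, and hence all points $s\omega$ with $0<s<\cos\theta$. So $r_1\ge\cos\theta\ge a\cos\theta$, and $h\le a\sin\theta$. The integrand in \eqref{eq:loss} is thus at least $\frac d2a^{d-2}h^2$, while $\Gamma\le\frac12a^{d-2}h^2$. This proves \eqref{eq:half} with $\kappa=d$.

\emph{The case $p<2$.} We have $\Gamma\le a^d/d$, and by \eqref{eq:route} also $\Gamma\le a^{d-p}(r_2^p-r_1^p)\le a^{d-p}g^p$. Their geometric mean with weights $1-1/p$ and $1/p$ gives $\Gamma\le d^{1/p-1}a^{d-1}g$. By \eqref{eq:outside}, $\cos\theta\le(1+a^2-b^2)/(2a)$. For $\tau\in[\frac13,\frac23]$, this bound is continuous in $\tau$, independent of $d$, and less than $1$ because $a+b>1$. So $\sigma\ge\sigma_p>0$ on $\Omega$, and \eqref{eq:half} follows from \eqref{eq:loss} and \eqref{eq:gain}.
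\end{proof}

\subsection{The Value of the Constant}

It remains to control the weight $w$ and to optimize over $\tau$. The two lemmas below are proved in Appendix \ref{app:value}.

\begin{lem}\label{lem:z}
Let $q=2^{-d/p}$. Then $z^2\ge1+\big(2-(3/4)^{d/2}\big)q$. If $q<2/3$, then $z\le(2-q)/(2-3q)$. If $2\le p\le d-1$, then $z\le\min\{3,\sqrt d\}$.
\end{lem}

\begin{lem}\label{lem:equal}
If $p\le d-1$ and $z\le3$, then $\int_{W_\tau}w\ge\int_{W_{1/2}}w$ for all $\tau\in[0,1]$.
\end{lem}

\begin{thm}\label{thm:value}
For all $p>1$ and $d\ge2$, we have $2^{d/p-1}-\frac34\le c_{p,d}\le2^{d/p}+\frac12$. If $2\le p\le d-1$, or if $1<p<2$ and $d$ is sufficiently large in terms of $p$, then
\[c_{p,d}=\frac1{2\log z_{p,d}}.\]
For every fixed $p>1$, $c_{p,d}\sim2^{d/p-1}$ as $d\to\infty$.
\end{thm}

\begin{proof}
The upper bound is in Proposition \ref{prop:rate}. The lower bound is trivial if $q\ge2/3$. Otherwise, \eqref{eq:candidate} and Lemma \ref{lem:z} give
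\[c_{p,d}\ge\frac1{2(z-1)}\ge\frac{2-3q}{4q}=2^{d/p-1}-\frac34.\]

For the formula, we show that every admissible set $S$ has $\Phi_{\R^d,S}(\log z,\log z)\le0$. By \eqref{eq:candidate}, this amounts to $\int_Vw\ge\int_{W_{1/2}}w$. We may assume $|V|<\infty$, and we take $\tau$ as in Proposition \ref{prop:iso}. Since $1\le w\le z^2$,
\begin{equation}\label{eq:exchange}
\int_Vw-\int_{W_\tau}w\ge|V\setminus W_\tau|-z^2\,|W_\tau\setminus V|.
\end{equation}
If $2\le p\le d-1$, the right side is nonnegative by Proposition \ref{prop:iso}(i) and Lemma \ref{lem:z}. Lemma \ref{lem:equal} completes this case.

Now fix $1<p<2$ and let $d$ be large, so that $z\le3$. If $\tau\in[\frac13,\frac23]$, the right side of \eqref{eq:exchange} is nonnegative by Proposition \ref{prop:iso}(ii), and Lemma \ref{lem:equal} applies again. For all other $\tau$, Lemma \ref{lem:gap}(ii) gives
\[\int_Vw\ge(4/3)^{d/p}q\,|B_0|\ge2z^2q\,|B_0|\ge\int_{W_{1/2}}w.\]
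Finally, for fixed $p$, the two bounds on $z$ in Lemma \ref{lem:z} show that $2\log z\sim2q$ as $d\to\infty$.
\end{proof}

For $p=2$, the theorem gives the constant in every dimension $d\ge3$. When $d=3$, equation \eqref{eq:z} reads $3z^2+(41-8\sqrt2)z=54$. Table \ref{tab:values} compares the optimal constants with \eqref{eq:LMM}.

\begin{table}[htbp]
\centering
\begin{tabular}{c|ccc}
\toprule
$d$&threshold $c_{2,d}$&optimal constant for $1-1/n$&constant in \eqref{eq:LMM}\\
\midrule
$3$&$1.11$&$2.22$&$32$\\
$5$&$2.54$&$5.09$&$128$\\
$d\to\infty$&$\sim2^{d/2-1}$&$\sim2^{d/2}$&$2^{d+2}$\\
\bottomrule
\end{tabular}
\caption{Coefficients of $\log n$ for $p=2$ on a closed manifold, rounded. The last column takes the most favorable values $\kappa_0=f_{\max}/f_{\min}=1$.}\label{tab:values}
\end{table}

\section{Conclusion and Future Work}

On a closed manifold, the $k$NN graph becomes an exact spanner for PWSPD at a threshold that depends only on $p$ and $d$. For fixed $p$ in high dimension, the threshold is about $2^{d/p-1}\log n$, and a cheapest obstruction is a pair of empty balls around the ends of an edge.

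Several questions remain. Outside the range of Theorem \ref{thm:value}, and in particular for $d=2$, we have the variational formula and two-sided bounds for $c_{p,d}$, but no closed form. With a boundary, the optimal constant for the guarantee $1-1/n$ lies between $2c_{p,d}$ and $18\cdot2^{d/p}$, and we have not determined it.

Finally, the compactness argument gives no explicit sample size beyond which the results apply, whereas \cite{LMM} gives a quantitative condition on $n$ for \eqref{eq:LMM}. The required size cannot be uniform as $p\downarrow1$, because at $p=1$ points in general position need the complete graph. Finite-sample corrections would therefore be valuable in practice.

\appendix

\section{Proofs for Section \ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
(i) Parametrize $\gamma$ by arc length on $[0,T]$. The set $E=\gamma^{-1}(S)$ is closed and contains $0$ and $T$. Cut $[0,T]$ into $N$ equal closed intervals. For each one that meets $E$, list its first and last points in $E$. In the resulting list, at most $N$ steps lie within an interval, and the other nonzero steps cross distinct components of $[0,T]\setminus E$. If these components have lengths $g_i$, then
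\[|\varphi(u)-\varphi(v)|\le N(T/N)^p+\sum_ig_i^p\le T^pN^{1-p}+\gap(\gamma)^p.\]
Let $N\to\infty$.

(ii) Put $V=\R^d\setminus S$ and fix $\varepsilon\in(0,1)$. Any $u,v\in S$ of norm at least $R$ are joined outside $B(0,R)$ by a path with at most seven segments: in a plane through $0,u,v$, go radially out to a large square centered at $0$, follow the square, and return radially. Translate this path by a uniform random vector in $B(0,\varepsilon)$. A segment meets any ball of radius $\varepsilon$ in length at most $2\varepsilon$. By Fubini's theorem, the expected gap of the translated path is at most
\[14\varepsilon\,\frac{|V\setminus B(0,R-1)|}{|B(0,\varepsilon)|},\]
which is at most $\varepsilon$ for large $R$. Choose a translate with gap at most $\varepsilon$, and join its ends to $u$ and $v$. By (i), $|\varphi(u)-\varphi(v)|\le(3\varepsilon)^p$. Hence the limit $\tau$ exists.

A ray from $0$ with finite gap contains points of $S$ tending to infinity. So, by (i), every ray from $0$ has gap at least $\tau^{1/p}$. In polar coordinates this gives $|V|\ge\tau^{d/p}|B_0|$. Rays from $e_1$ give $|V|\ge(1-\tau)^{d/p}|B_0|$ in the same way.
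\end{proof}

\section{Proofs for Section \ref{sec:spanner}}\label{app:spanner}

\begin{proof}[Proof of Lemma \ref{lem:long}]
The relative interiors of finitely many sets $\Psi_\xi(K_\xi)$ cover $\M$, and each of these sets is a bi-Lipschitz image of a convex body. Every sufficiently small ball of $\M$ lies in one of them. Hence $\nu(B[x,r])$ is comparable to $r^d$, uniformly in $x\in\M$ and $r\le1$. By connectedness, any $x,y\in\M$ are also joined in $\M$ by a curve of length at most $C_1\|x-y\|$.

A maximal $h/2$-separated subset of $\M$ has $O(n)$ points. With probability at least $1-e^{-c\log^2n}$, each of them is within $h/2$ of $\X$, and then every point of $\M$ is within $h$ of $\X$. On this event, let $x,y\in\X$ with $r=\|x-y\|\ge h$. Cut the curve between them into at most $(C_1+1)r/h$ arcs of length at most $h$, and move each division point to a sample point within distance $h$. The resulting chain costs at most $(C_1+1)3^prh^{p-1}$. This is less than $r^p$ when $r>Ch$ for a suitable $C$.
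\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:robust}]
Choose an admissible set $S$ with $I_{\R^d}(S)<J$. Its void has finite measure. Let $\varphi$ be a potential, with limit $\tau$ at infinity. For $0<\delta<1$, put
\[S^\delta=\{u\in S:\varphi(u)+2\delta\le\|u\|^p,\ \|u-e_1\|\ge\delta\}.\]
The sets $S\setminus S^\delta$ are bounded. As $\delta\downarrow0$, they decrease to $\{u\in S:\varphi(u)=\|u\|^p\}$. This set meets each open ray from $0$ at most once, because $r_2^p-r_1^p>(r_2-r_1)^p$ for $0<r_1<r_2$. So $|S\setminus S^\delta|\to0$.

The function $\Phi_{\R^d,S}$ has a positive minimum on the segment $\{s,t\ge0:s+t=J\}$. Fix $\delta$ so that $e^J|S\setminus S^\delta|$ is less than this minimum. Choose $R\ge2$ so that $|\varphi(v)-\tau|\le\delta/2$ for all $v\in S$ with $\|v\|\ge R-1$. Call $u\in\R^d$ \emph{far} if $\|u\|\ge R$, and let $S'$ consist of $S^\delta$ and all far points. This set is at distance at least $\delta$ from $\{0,e_1\}$. The function $\Phi_{\R^d,S'}$ is positive on the segment, so $I_{\R^d}(S')\le J$ by monotonicity.

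If $u$ is far and $v\in S$, then
\begin{equation}\label{eq:far}
\|u-v\|^p\ge|\tau-\varphi(v)|-\delta/2.
\end{equation}
Indeed, either $\|u-v\|\ge1$ or $\|v\|\ge R-1$. Now take a chain as in the statement. If $u_1$ is far, the first hop costs at least $2^p>1+\delta$. Otherwise it costs at least $\varphi(u_1)+2\delta$. If no point is far, the remaining hops cost at least $1-\varphi(u_1)$. If some point is far, then by \eqref{eq:far} the part from $u_1$ to the first far point costs at least $\tau-\varphi(u_1)-\delta/2$, and the part from the last far point to $e_1$ costs at least $1-\tau-\delta/2$. In every case the total is at least $1+\delta$.
\end{proof}

\section{Proofs for Section \ref{sec:value}}\label{app:value}

\begin{proof}[Proof of Lemma \ref{lem:z}]
Let $L$, $Y$ and $X$ be the measures of $B_0\cap B_1$, $W_{1/2}$ and $W_{1/2}\cap B_0\cap B_1$, each divided by $|B_0|$. The identity in \eqref{eq:candidate} reads
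\begin{equation}\label{eq:zLXY}
2(z-1)+L(z-1)^2=zY+z(z-1)X.
\end{equation}
The two balls of $W_{1/2}$ have radius $a=2^{-1/p}$. Their intersection lies in a ball of radius $(a^2-\frac14)^{1/2}\le\frac{\sqrt3}2a$, so $Y\ge(2-(3/4)^{d/2})q$. As $L\le1$, \eqref{eq:zLXY} gives $z^2-1\ge Y$. This is the first claim.

Since $X\le L$ and $Y\le2q$, \eqref{eq:zLXY} also gives $(2-X)(z-1)\le2qz$. The set $B_0\cap B_1$ lies in the slab $0<u\cdot e_1<1$, which contains half of each ball of $W_{1/2}$. So $X\le q$. For $q<2/3$ it follows that
\begin{equation}\label{eq:zupper}
z\le\frac{2-X}{2-X-2q}\le\frac{2-q}{2-3q}.
\end{equation}
The middle expression is increasing in both $X$ and $q$.

Let $2\le p\le d-1$, so that $q\le2^{-d/(d-1)}<\frac12$. Then $z\le3$, which settles $d\ge9$. The last bound in \eqref{eq:zupper} also gives the following.
\begin{itemize}
\item For $6\le d\le8$: $q<0.453$, so $z<2.42<\sqrt6$.
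\item For $d=5$: $q<0.421$, so $z<2.15<\sqrt5$.
\item For $d=4$: $q<0.4$, so $z<2$.
\end{itemize}
For $d=3$, use the middle expression with $X\le L=5/16$ and $q<0.354$. It gives $z<1.73<\sqrt3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:equal}]
The hypothesis implies $d\ge3$. The set $\D$ is contained in the union of the two balls of $W_\tau$ and contains their intersection. By symmetry,
\[\int_{W_\tau}w=\int_\D w+F(\tau)+F(1-\tau),\qquad F(\tau):=\int_{B(0,\tau^{1/p})\setminus\D}w.\]
It suffices to show that $F$ is convex. Let $\omega$ be a uniform random unit vector. For $0<r<1$, put
\[P(r)=\Prob[r\omega\notin\D],\qquad Q(r)=\Prob[r\omega\notin B_1]=\Prob[\omega\cdot e_1\le r/2].\]
Since $\D\subset B_1$, we have $P\ge Q$. In polar coordinates, $F'(r^p)$ is a positive constant times $r^{d-p}H(r)$, where
\[H=Q+z(P-Q)=zP-(z-1)Q\ge Q.\]
The function $P$ is nondecreasing, because $\D$ is open and convex with $0$ in its closure. The density of $\omega\cdot e_1$ is proportional to $(1-t^2)^{(d-3)/2}$. So $Q$ is increasing and concave, with $Q(0^+)=\frac12$. For $r<r'$, using $Q\le1$, we get
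\[Q(r')-Q(r)\le\Big(\frac{r'}r-1\Big)\Big(Q(r)-\frac12\Big)\le\Big(\frac{r'}r-1\Big)\frac{Q(r')}2\le\Big(\frac{r'}r-1\Big)\frac{H(r')}2.\]
As $z\le3$, this gives
\[H(r)\le H(r')+(z-1)\big(Q(r')-Q(r)\big)\le\frac{r'}r\,H(r').\]
Thus $rH(r)$ is nondecreasing. Since $d-p\ge1$, so is $r^{d-p}H(r)$, and $F$ is convex.
\end{proof}

\end{document}
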